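\documentclass[review]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\def\Q{{\mathcal Q}}
\def\T{{\mathcal T}}

\begin{document}

\begin{frontmatter}

\title{Simple proofs of bounds for the capacity error function for unidirectional errors of magnitude one with noiseless feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In some transmission and storage systems the errors that hit one codeword all go in the same direction, but this direction is not known in advance. We consider the $q$-ary channel, $q\geq 2$, on which up to $\tau n$ of the $n$ symbols of a codeword are either all lowered by one or all raised by one, and we assume noiseless feedback. Deppe, Lebedev and Maringer bounded its capacity error function from above by sphere packing and from below by a modified rubber method.

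We give short self-contained proofs of both bounds. For the lower bound the sender uses words with a constant sum of symbols, so that the receiver can read off the direction and the number of the errors. The same proof yields a larger family of lower bounds. By a separate argument we show that their supremum is the exact capacity error function of this channel, for every $q$ and $\tau$.
\end{abstract}

\begin{keyword}
error-correcting codes, unidirectional errors, Z-channel, feedback
\end{keyword}

\end{frontmatter}

\section{Introduction}

In Shannon's probabilistic model a code may fail on unlikely error patterns. In the combinatorial model it has to correct every pattern of at most $\tau n$ errors in a block of length $n$. The best asymptotic rate, as a function of $\tau$, is called the capacity error function. For the binary symmetric channel with noiseless feedback it was determined by Berlekamp~\cite{B68} and Zigangirov~\cite{Z76}, and it vanishes for $\tau\geq 1/3$.

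Deppe, Lebedev and Maringer~\cite{DLM} studied this function for the unidirectional channel composed of the $q$-ary Z-channel and its inverse. They proved an upper bound \cite[Theorem~2]{DLM} and, as their main result, a lower bound \cite[Theorem~4]{DLM} which is positive for all $\tau<1/2$, even for $q=2$. The proof of the lower bound has three ingredients: a modification of the rubber method of~\cite{ADL05}, the asymptotic number of words without long runs, and a procedure for changing the rubber during the transmission. The last one needs case distinctions at both ends of the channel, because the receiver learns the direction of the errors only from the final symbol. The survey~\cite{DLM20b} takes the same route. For the binary Z-channel, where the direction is known, Deppe, Lebedev, Maringer and Polyanskii~\cite{DLMP} later obtained a better lower bound.

In this paper we prove both bounds of~\cite{DLM} for all $q$ and $\tau$, using none of these three ingredients. Our algorithm has the outline of the one in~\cite{DLMP}: a list of candidates is reduced with subblocks of constant composition, and the last few candidates are separated by a unary code. List reduction with feedback goes back to Ahlswede~\cite{A73}, and the detection of one-sided errors by a weight check to Berger~\cite{Be61} and Freiman~\cite{F62}. We add two observations. First, such subblocks show the direction of the errors to the receiver at once, so that not knowing it in advance costs a single subblock. Second, one product expansion bounds the size of the new list for every $q$. It replaces the induction over error distributions and the estimates of binomial coefficients in~\cite{DLMP}.

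The two bounds are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:exact} is not needed for them. There we show that our algorithm is asymptotically optimal, and in particular that the lower bound of~\cite{DLMP} is tight. We are not aware of an earlier proof of this converse.

\section{Q-ary unidirectional channels with feedback}

Let $q\geq 2$, $\Q=\{0,\dots,q-1\}$ and $0\leq\tau\leq 1$. Logarithms without an index are to the base $q$, and $h_q(x)=-x\log x-(1-x)\log(1-x)$. By the sum of a word we mean the sum of its symbols as integers.

\begin{Definition}[Channels]
On the generalized Z-channel $\Gamma_Z^q$ an input $a\in\Q$ is received as $a$ or, if $a>0$, possibly as $a-1$. On the inverse channel it is received as $a$ or, if $a<q-1$, possibly as $a+1$. Each changed symbol counts as one error. The unidirectional channel $\Gamma_U^q$ acts as one of these two channels throughout a block, and neither party is told which one is active.
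\end{Definition}

We call the map $a\mapsto q-1-a$ mirroring. Mirroring all inputs and outputs turns the inverse channel into $\Gamma_Z^q$.

\begin{Definition}[Capacity error function]
An algorithm with feedback for $M$ messages and blocklength $n$ specifies the $i$th input $x_i=c_i(m,y_1,\dots,y_{i-1})$ as a function of the message $m$ and the earlier outputs. It is successful for $t$ errors if no output sequence can arise from two different messages with at most $t$ errors each. If $M(\Gamma,n,t)$ is the largest $M$ for which such an algorithm exists on the channel $\Gamma$, then
\[
C_q^f(\Gamma,\tau):=\limsup_{n\to\infty}\frac{\log M(\Gamma,n,\lfloor\tau n\rfloor)}{n}\,.
\]
\end{Definition}

Our lower bounds hold for the lower limit as well. An algorithm that is successful on $\Gamma_U^q$ is in particular successful on $\Gamma_Z^q$, so
\begin{equation}\label{eq:UZ}
C_q^f(\Gamma_U^q,\tau)\leq C_q^f(\Gamma_Z^q,\tau)\,.
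\end{equation}
It therefore suffices to prove upper bounds for $\Gamma_Z^q$ and lower bounds for $\Gamma_U^q$.

\section{An upper bound on the capacity error function}\label{sec:upper}

We use the standard estimate $\binom{N}{s}\geq q^{Nh_q(s/N)}/(N+1)$ for $N\geq 1$ and $0\leq s\leq N$, see \cite[Section~11.1]{CT}.

\begin{Theorem}[{\cite[Theorem 2]{DLM}}]\label{th:upper}
With $\alpha=\min(\tau,\frac{1}{q+1})$ and $\beta=\min(\tau,\frac12)$,
\[
C_q^f(\Gamma_U^q,\tau)\leq C_q^f(\Gamma_Z^q,\tau)\leq 1+h_q(\alpha)-\alpha-h_q(\beta)\,.
\]
\end{Theorem}
{\bf Proof:} Take an algorithm that is successful on $\Gamma_Z^q$ for $t=\lfloor\tau n\rfloor$ errors, and let $s\leq t$ and $s\leq N\leq n$. Choose a message, mark $s$ of the first $N$ positions, and let the channel lower exactly the nonzero inputs at marked positions. The output determines the message, hence the inputs, and hence which of the positions with nonzero output are marked. Each zero among the first $N$ outputs leaves at most two possibilities. Therefore
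\begin{equation}\label{eq:count}
M\binom{N}{s}\leq (q+1)^N q^{\,n-N}\,.
\end{equation}
Note that $h_q(\frac1{q+1})=\log(q+1)-\frac{q}{q+1}$. For $\tau\geq\frac1{q+1}$ the claimed bound thus equals $\log(q+1)-h_q(\beta)$, and it follows from~\eqref{eq:count} with $N=n$ and $s=\lfloor\beta n\rfloor$. For $\tau<\frac1{q+1}$ it equals $1-\tau$, and~\eqref{eq:count} with $N=(q+1)t$ and $s=t$ gives $M\leq (N+1)q^{n-t}$.
\qed

\begin{Remark}
The idea of counting attempted errors on the symbol $0$ is taken from~\cite{DLM}, where it appears as an auxiliary channel with an extra symbol. Confining the marks to $N$ positions removes the need to classify the outputs of that channel and to maximize over the classes.
\end{Remark}

\section{Constructing lower bounds using words of constant sum}\label{sec:lower}

If a word with sum $\sigma$ suffers $e$ errors on $\Gamma_U^q$, the received word has sum $\sigma-e$ or $\sigma+e$, according to the active channel. We select a good set of words with a common sum by giving weights to the symbols. Let $0<\lambda\leq 1$, and let $w_0,\dots,w_{q-1}\geq 0$ and $w_q:=0$ satisfy
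\begin{equation}\label{eq:weights}
w_a+\lambda w_{a+1}\leq 1\quad\text{for all } a\in\Q,\qquad z:=w_0+\dots+w_{q-1}>0\,.
\end{equation}
For $\lambda=1$ this is the packing condition behind Shannon's formula for the zero error capacity with feedback~\cite{S56}.

\begin{Lemma}\label{lem:words}
For every $\ell\geq1$ there is a nonempty set $\T\subseteq\Q^\ell$ of words with a common sum $\sigma$ such that each $y\in\Q^\ell$ with sum $\sigma-e$ can arise on $\Gamma_Z^q$ from at most $(\ell+1)^q z^{-\ell}\lambda^{-e}\,|\T|$ words of $\T$.
\end{Lemma}
{\bf Proof:} Give $x\in\Q^\ell$ the weight $w_{x_1}\cdots w_{x_\ell}$. These weights add up to $z^\ell$. The words fall into at most $(\ell+1)^q$ classes under permutation of the positions. Let $\T$ be a class of largest total weight. Its words have a common sum $\sigma$ and a common weight $W\geq z^\ell/((\ell+1)^q|\T|)$. Every $x\in\T$ from which $y$ can arise exceeds $y$ by one in exactly $e$ positions and agrees with it elsewhere. It therefore contributes its own term $\lambda^eW$ to the expansion of
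\[
\prod_{i=1}^{\ell}\bigl(w_{y_i}+\lambda w_{y_i+1}\bigr)\leq 1\,.
\]
Hence there are at most $\lambda^{-e}/W$ such words.
\qed

\begin{Theorem}\label{th:lower}
If~\eqref{eq:weights} holds, then $C_q^f(\Gamma_U^q,\tau)\geq\log z+\tau\log\lambda$.
\end{Theorem}
{\bf Proof:} We may assume $z>1$ and write $\lambda=z^{-r}$ with a real $r\geq 0$. Let $\ell$ be so large that $k:=\ell-\log_z(2(\ell+1)^q)$ is positive, and take $\T$ and $\sigma$ from Lemma~\ref{lem:words}. We give a successful algorithm for $M$ messages and $t$ errors whenever
\begin{equation}\label{eq:length}
n\geq\frac{\ell}{k}\,(\log_z M+rt)+2\ell+|\T|\,.
\end{equation}
For $n\to\infty$ this yields $C_q^f(\Gamma_U^q,\tau)\geq(k/\ell-r\tau)\log z$, and the theorem follows because $k/\ell\to1$ as $\ell\to\infty$.

\emph{The algorithm.} Sender and receiver keep the same ordered list of candidates, which at first contains all messages. In each round the $L$ candidates are labelled cyclically with the words of $\T$, and the sender transmits the label of the true message $m$. Both parties then delete the candidates whose label could not have produced the received word on $\Gamma_Z^q$. The only exception is the first round in which the received sum differs from $\sigma$. In this round nothing is deleted. Instead, the sign of the difference shows which channel is active, and if it is the inverse channel, all later inputs and outputs are mirrored. Thus all remaining rounds are either free of errors or in effect sent over $\Gamma_Z^q$, and $m$ is never deleted.

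The first round that starts with $L\leq|\T|$ is the last one. Its labels are distinct, so if no error has occurred by its end, only $m$ is left and the rest of the block is ignored. Otherwise the channel now acts as $\Gamma_Z^q$, and $m$ has some position $j\leq|\T|$ in the list. The sender repeats $q-1$ until $j$ nonzero symbols have arrived and then fills the block with zeros. The receiver finds $j$ by counting the nonzero symbols after the last round.

\emph{The blocklength.} Call a round regular if it is neither the exceptional nor the last one. In a regular round each label is used at most $\lceil L/|\T|\rceil\leq 2L/|\T|$ times. If the round contains $e$ errors, then by Lemma~\ref{lem:words} it multiplies $L$ by at most
\[
2(\ell+1)^qz^{-\ell}\lambda^{-e}=z^{re-k}\,.
\]
Since $m$ stays in the list, $J$ regular rounds with $E$ errors in total satisfy $1\leq Mz^{rE-kJ}$. So all rounds together take at most $\frac{\ell}{k}(\log_zM+rE)+2\ell$ symbols.

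The $j$ nonzero symbols arrive within $|\T|+r(t-E)$ further steps. Indeed, for $q\geq3$ no error turns $q-1$ into $0$. For $q=2$ each error costs one step, and $r\geq1$ because~\eqref{eq:weights} gives $z\leq2-\lambda\leq1/\lambda$. As $k\leq\ell$, the total is at most the right-hand side of~\eqref{eq:length}.
\qed

\medskip
The main result of~\cite{DLM} corresponds to one choice of weights. For an integer $r\geq 1$ let $z_r\geq 1$ be the largest real root of $z^{r+1}=qz^r-q+1$.

\begin{Theorem}[{\cite[Theorems 3 and 4]{DLM}}]\label{th:main}
For every $q\geq2$,
\[
C_q^f(\Gamma_Z^q,\tau)\geq C_q^f(\Gamma_U^q,\tau)\geq R_{mr}:=
\begin{cases}
\max\limits_{r\geq 2}\,(1-r\tau)\log z_r&\text{if } 0\leq\tau\leq\frac12\\
0&\text{if }\tau>\frac12\,,
\end{cases}
\]
where the maximum is read as a supremum for $\tau=0$.
\end{Theorem}
{\bf Proof:} Put $\lambda=z_r^{-r}$, $w_{q-1}=1$ and $w_a=1-\lambda$ for $a<q-1$. Then~\eqref{eq:weights} holds with $z=q-(q-1)z_r^{-r}=z_r$, and Theorem~\ref{th:lower} gives the rate $(1-r\tau)\log z_r$.
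\qed

\begin{Remark}
The other lower bounds of~\cite{DLM} are special cases of Theorem~\ref{th:lower} too. The choice $r=1$ above gives $(1-\tau)\log(q-1)$. For $0<\tau\leq\frac12$ the choice $\lambda=\tau/(1-\tau)$ and $w_a=1-\tau$ gives the rate $1-h_q(\tau)$, which originates in~\cite{DL}. Finally, $\lambda=1$ with weight $1$ on the even symbols and $0$ on the odd symbols gives $\log\lceil q/2\rceil$ for every $\tau$.
\end{Remark}

\section{Exact value of the capacity error function}\label{sec:exact}

The proofs of the bounds of~\cite{DLM} are now complete. In this section we show in addition that Theorem~\ref{th:lower} cannot be improved. For $0<\lambda\leq1$ define $v_{-1}=0$ and $v_a=1-\lambda v_{a-1}$ for $a\in\Q$. Then $v_0=1$ and $0\leq v_a\leq1$. We put
\[
P_q(\lambda):=\sum_{a\in\Q}v_a=\sum_{j=0}^{q-1}(q-j)(-\lambda)^j,\qquad
F_q(\tau):=\sup_{0<\lambda\leq1}\bigl(\log P_q(\lambda)+\tau\log\lambda\bigr)\,.
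\]
The same formula defines $F_q$ on $[0,\infty)$, where it is finite and convex. Hence it is continuous for $\tau>0$. Moreover $F_q(0)=1$. The next lemma is the counterpart of Lemma~\ref{lem:words} for the channel.

\begin{Lemma}\label{lem:dual}
Fix an algorithm on $\Gamma_Z^q$, an output prefix after which at least $\ell$ symbols remain, a set of $L$ messages and $0<\lambda\leq1$. There are $u\in\Q^\ell$ and $e\in\{0,\dots,\ell\}$ such that at least
\[
\frac{L\,\lambda^{-e}}{(\ell+1)P_q(\lambda)^{\ell}}
\]
of these messages can continue the prefix by $u$ with exactly $e$ further errors.
\end{Lemma}
{\bf Proof:} Let $L(u,e)$ be the number of these messages that can do so, and let $v(u)=v_{u_1}\cdots v_{u_\ell}$. For a single message, the sum of $v(u)\lambda^e$ over its possible continuations is $1$. This follows by summing over $u_\ell,u_{\ell-1},\dots,u_1$ in turn, since an input $a$ contributes the factor $v_a+\lambda v_{a-1}=1$. Thus
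\[
\sum_{u,e}v(u)\,\lambda^eL(u,e)=L,\qquad\text{whereas}\qquad\sum_{u,e}v(u)=(\ell+1)P_q(\lambda)^\ell\,.
\]
The claim follows by averaging.
\qed

\medskip
A small $\lambda$ makes errors expensive for the channel. We let the channel decrease $\lambda$ when it has used more errors than planned. The quadratic potential which controls this is borrowed from Blackwell's approachability argument~\cite{Bl56}, in the form known as drift-plus-penalty~\cite{N10}.

\begin{Theorem}\label{th:exact}
For all $q\geq2$ and $0\leq\tau\leq1$,
\[
C_q^f(\Gamma_U^q,\tau)=C_q^f(\Gamma_Z^q,\tau)=F_q(\tau)\,.
\]
\end{Theorem}
{\bf Proof:} The weights $w_a=v_{q-1-a}$ satisfy~\eqref{eq:weights} with $z=P_q(\lambda)$. By Theorem~\ref{th:lower} and~\eqref{eq:UZ} it remains to prove $C_q^f(\Gamma_Z^q,\tau)\leq F_q(\tau)$, which is trivial for $\tau=0$.

Fix $0<\rho<\tau$ and $\ell\geq1$, and put $K=\ell F_q(\rho)+\log(\ell+1)+1$. Take an algorithm of blocklength $n$ for $M$ messages that is successful on $\Gamma_Z^q$ for $\lfloor\tau n\rfloor$ errors. Then $M\leq q^n$. Pad the algorithm with zeros to length $J\ell$, where $J=\lceil n/\ell\rceil$.

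We build an output sequence in $J$ steps of $\ell$ symbols. After $j$ steps we have a set of $L_j\geq1$ messages, each of which produces the current prefix with exactly $E_j$ errors. We start with $L_0=M$ and $E_0=0$. Let
\[
D_j=\max(0,\;E_j/\ell-\rho j)\,.
\]
For the next step we apply Lemma~\ref{lem:dual} with $\lambda=q^{-2D_j/\ell}$, append $u$, and keep the messages that produce it with exactly $e$ errors. Put $\delta=e/\ell-\rho$, so that $|\delta|\leq1$. Since $\log P_q(\lambda)\leq F_q(\rho)-\rho\log\lambda$, we get
\[
\log L_{j+1}\geq\log L_j-\ell F_q(\rho)-\log(\ell+1)+2D_j\delta\,.
\]
On the other hand $D_{j+1}^2\leq(D_j+\delta)^2\leq D_j^2+2D_j\delta+1$. Hence $\log L_j-D_j^2$ decreases by at most $K$ in each step, and
\[
\log L_J-D_J^2\geq\log M-JK\,.
\]

Suppose that $\log M>JK$. Then $L_J\geq2$ and $D_J^2<\log L_J\leq n$. So two messages produce the same output with $E_J\leq\rho J\ell+\ell\sqrt n$ errors. For large $n$ this is at most $\lfloor\tau n\rfloor$, a contradiction. Therefore $C_q^f(\Gamma_Z^q,\tau)\leq K/\ell$. We let $\ell\to\infty$ and then $\rho\to\tau$.
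\qed

\begin{Corollary}
For $0<\tau\leq1$,
\[
C_2^f(\Gamma_U^2,\tau)=C_2^f(\Gamma_Z^2,\tau)=(1+\tau)-(1+\tau)\log_2(1+\tau)+\tau\log_2\tau\,.
\]
\end{Corollary}
{\bf Proof:} We have $P_2(\lambda)=2-\lambda$, and $\lambda^\tau(2-\lambda)$ is largest at $\lambda=2\tau/(1+\tau)$.
\qed

\medskip
That this expression is a lower bound for $\Gamma_Z^2$ is due to \cite[Theorem~1]{DLMP}.

\section{Conclusion}

We have derived the upper bound of~\cite{DLM} from one counting inequality and all its lower bounds from one algorithm. Words of constant sum give the receiver the direction and the number of the errors after every subblock, so no symbols have to be reserved for signalling them. A separate converse shows that the algorithm is asymptotically optimal, and that the generalized Z-channel and the unidirectional channel composed of it and its inverse have the same capacity error function. For short blocks the rubber method remains attractive, because it works symbol by symbol and has a smaller overhead. Our algorithm relies on errors of magnitude one. For larger magnitudes the sum still reveals the direction of the errors but no longer their number, and we leave this case open.

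\end{document}
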